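# Which transformations of the data preserve semidefinite feasibility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elementary row operations and rotations do not change whether the semidefinite system

$$A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq 0, \tag{P}$$

with matrices of order $n$, is feasible. Liu and Pataki showed that these *elementary reformulations* can make any infeasible system visibly infeasible. We ask whether other operations preserve feasibility.

Let $n\ge 6$ and $3\le m\le n(n+1)/2-2$. Consider a polynomial transformation of the data, with polynomial inverse, that maps feasible systems to feasible ones and infeasible systems to infeasible ones. We prove that it is an elementary reformulation whose multipliers are polynomials in the data. The conclusion fails for general polynomial bijections. For affine transformations it holds for all $n\ge2$ and $m\ge1$, with no invertibility assumption.

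The main step concerns families of systems that depend polynomially on one parameter. In the above range of sizes, such a family either is degenerate at some complex value of the parameter, or consists of complex reformulations of a single system.

## 1 Introduction. The main result and the affine case

Gaussian elimination simplifies a linear system without changing its solvability. For (P), Liu and Pataki [10] supplement its row operations with one more operation, a congruence applied to all the $A_i$, which they call a rotation. These operations bring any system to a staircase form, which certifies either infeasibility or the maximum rank of a solution. This paper asks whether their list of operations is complete.

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, and let $N=n(n+1)/2$. We identify (P) with its data $P=(A,b)$, a point of $\mathcal D=(\mathcal S^n\times\mathbb R)^m$. The feasible systems form the set $\mathrm{FEAS}\subseteq\mathcal D$.

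To see what an answer must allow for, consider the transformation

$$(A_1,b_1)\ \longleftarrow\ (A_1,b_1)+\det(A_2)\,(A_2,b_2).$$

It is nonlinear, it preserves feasibility, and we undo it by subtracting the same term. The same three properties hold for the rotation by $I+b_1e_1e_2^T$, which is undone by $I-b_1e_1e_2^T$. Maps of this kind, and their compositions, can have arbitrarily high degree. Still, each of them only reformulates the system it is applied to.

**Definition 1.**

1. For invertible matrices $T=(t_{ij})$ of order $m$ and $V$ of order $n$, the *elementary reformulation* $(T,V)\cdot P$ is the system with data
$$A_i'=V\Big(\sum_j t_{ij}A_j\Big)V^T,\qquad b'=Tb .$$
2. A map $\Phi:\mathcal D\to\mathcal D$ *preserves feasibility* if, for every $P$, the system $\Phi(P)$ is feasible exactly when $P$ is.
3. A *polynomial automorphism* of $\mathcal D$ is a polynomial map with a polynomial inverse.

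**Theorem 1.** *Let $n\ge 6$ and $3\le m\le N-2$. For a polynomial automorphism $\Phi$ of $\mathcal D$ the following are equivalent.*

1. *$\Phi$ preserves feasibility.*
2. *$\Phi$ maps the closure of $\mathrm{FEAS}$ onto itself.*
3. *There are real matrices $T(P)$ and $V(P)$, with entries polynomial in $P$ and with nonzero constant determinants, such that*
$$\Phi(P)=(T(P),V(P))\cdot P\qquad\text{for all }P\in\mathcal D.$$

Two of the implications are immediate. A matrix $X$ solves $P$ exactly when $V^{-T}XV^{-1}$ solves $(T,V)\cdot P$, so (3) implies (1). Since $\Phi$ is a homeomorphism, (1) implies (2).

The identity in (3) holds at every system, however pathological. So, in the range of Theorem 1, an automorphism that preserves only the answer to "is $P$ feasible?" preserves much more. It keeps the feasible set up to congruence, the distinction between weak and strong infeasibility, and all the staircase forms of [10].

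For affine maps we need almost no assumptions.

**Theorem 2.** *Let $n\ge2$ and $m\ge1$. An affine map $\Phi:\mathcal D\to\mathcal D$ preserves feasibility if and only if $\Phi(P)=(T,V)\cdot P$ for some fixed invertible $T$ and $V$.*

We now describe related work. Elementary reformulations were introduced by Pataki [14] to recognize badly behaved systems. After [10] they were used, among other things, for an echelon form of weakly infeasible systems [16] and in the study of strict complementarity [15]. These papers take the operations as given. As far as we know, their completeness has not been considered.

Theorem 2 belongs to the theory of linear preservers; see [1] for a survey. We use the classical theorem, going back to Schneider [17], that the linear automorphisms of the positive semidefinite cone are the congruences. The closest results concern matrices $M$ for which $Mx>0,\ x>0$ is feasible. Their linear preservers were studied by Dorsey et al. [2] and by Jayaraman and Mer [3], and the invertible ones were recently determined by Mer [13]. As in [13], our linear argument follows the images of a distinguished family of subspaces.

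Those results concern linear maps only. The nearest nonlinear analogue we know is due to Lin [9]: an automorphism of the space of sets of $n>4$ distinct points on the projective line moves each set by a Möbius transformation, which may depend on the set. Our degenerate systems are closely related to the varieties that Jiang and Sturmfels [4] associate with bad projections of the semidefinite cone. Our deepest tool is the isotriviality theorem of Viehweg and Zuo [18].

The rest of this section proves Theorem 2, through a lemma that also finds the linear part of any $\Phi$ in Theorem 1. Section 2 studies one-parameter families of systems. Section 3 joins $\Phi$ to its linear part by such families, and so proves Theorem 1. Section 4 discusses the hypotheses.

We write $A(y)=\sum_i y_iA_i$. Let $W=\mathcal S^n\times\mathbb R$, and let $C\subseteq W$ be the self-dual cone of pairs $(X,x_0)$ with $X\succeq0$ and $x_0\ge0$. We view $P$ as a linear map $W\to\mathbb R^m$:

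$$P(X,x_0)=(A_i\bullet X-x_0b_i)_{i=1}^m,\qquad P^*y=(A(y),-b^Ty).$$

Let $F$ be the closure of $\mathrm{FEAS}$, and let $\mathrm{ILL}$ be the boundary of $F$, the set of ill-posed systems. We use the standard alternative: a subspace of $W$ misses $\operatorname{int}C$ if and only if it is orthogonal to a nonzero element of $C$. The first lemma is well known.

**Lemma 1.**

1. *$P\in F$ if and only if $Pw=0$ for some nonzero $w\in C$.*
2. *$P\in\mathrm{ILL}$ if and only if $P\in F$ and $P^*y\in C$ for some $y\ne0$.*
3. *All systems in $F\setminus\mathrm{ILL}$ are feasible.*

**Proof.** The condition in (1) holds on $\mathrm{FEAS}$, and it defines a closed set by compactness. Conversely, let $Pw=0$ with $0\neq w\in C$. For $w'\in\operatorname{int}C$ near $w$, a small perturbation of $P$ annihilates $w'$, and is therefore feasible. This proves (1).

By (1) and the alternative, $P\notin F$ if and only if $P^*y\in\operatorname{int}C$ for some $y$. The closure of this set of systems consists of those with $P^*y\in C$ for some $y\neq0$, which gives (2). If there is no such $y$, then $\ker P$ meets $\operatorname{int}C$, which gives (3). ∎

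For $w\ne0$ let $U_w=\{P: Pw=0\}$. We identify $\mathcal D^*$ with $\mathbb R^m\otimes W$, where $y\otimes w$ is the functional $P\mapsto y^TPw$. Thus $U_w^\perp=\mathbb R^m\otimes w$.

**Lemma 2.** *A linear subspace $E\subseteq F$ has codimension at least $m$. If equality holds, then $E=U_w$ for some nonzero $w\in C$. Moreover, $F$ is not invariant under the translations along any line.*

**Proof.** For $y\ne0$ the subspace $\{P^*y:P\in E\}$ misses $\operatorname{int}C$. So $y\otimes w_y\in E^\perp$ for some nonzero $w_y\in C$. The $m$ tensors $e_i\otimes w_{e_i}$ are independent, which proves the bound.

If equality holds, they span $E^\perp$. Expressing $y\otimes w_y$ through them, for $y=e_1+\dots+e_m$, shows that each $w_{e_i}$ is parallel to $w_y$. Hence $E=U_{w_y}$.

Finally, suppose $F+\mathbb RQ=F$ with $Q\ne0$, and choose $w\in C$ with $Qw\ne0$. Then $U_w+\mathbb RQ\subseteq F$ has codimension $m-1$, a contradiction. ∎

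**Lemma 3.** *Let $n\ge2$, and let $\Phi$ be a diffeomorphism of $\mathcal D$ with $\Phi(F)=F$. Then $\Phi(0)=0$, and the derivative $\Lambda$ of $\Phi$ at $0$ has the form $\Lambda P=(T,V)\cdot P$.*

**Proof.** Let $Q=\Phi(0)$. The tangent cone of $F$ at $Q$ consists of the limits of sequences $s_j(P_j-Q)$ with $P_j\in F$ and $s_j\to\infty$. Replacing $P_j$ by $(1+\lambda/s_j)P_j$ shows that this cone is invariant under translation by $\mathbb RQ$. It also equals $\Lambda F$, since $F$ is its own tangent cone at $0$. By Lemma 2 we get $Q=0$, and so $\Lambda F=F$.

By Lemma 2 again, for each nonzero $w\in C$ there is a nonzero $w'\in C$ with $\Lambda^{-1}U_w=U_{w'}$. In other words, $\Lambda^*(\mathbb R^m\otimes w)=\mathbb R^m\otimes w'$. Take a basis $w_1,\dots,w_{N+1}$ of $W$ inside $C$, and let $w_0$ be its sum. Then

$$\Lambda^*(y\otimes w_j)=T_jy\otimes w_j'\qquad(j=0,\dots,N+1)$$

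with invertible $T_j$. Since $\Lambda^*$ is onto, $w_1',\dots,w_{N+1}'$ is a basis. Writing $w_0'=\sum_{j\ge1}\lambda_jw_j'$, we get $T_j=\lambda_jT_0$. Hence $\Lambda^*=T_0\otimes R$ for an invertible $R:W\to W$, that is, $\Lambda P=T_0^TPR$.

For nonzero $w\in C$, the vector $Rw$ is a nonzero multiple of $w'$. Since $C\setminus\{0\}$ is connected, we may assume $RC\subseteq C$, after changing the signs of $R$ and $T_0$ if necessary. The same argument for $\Lambda^{-1}$ gives $RC=C$.

As $n\ge2$, the only isolated extreme ray of $C$ is the one through $(0,1)$, and the others span $\mathcal S^n\times\{0\}$. So $R$ preserves both factors of $W$. By Schneider's theorem, $R(X,x_0)=\lambda(V^TXV,x_0)$ with $\lambda>0$ and $V$ invertible. Thus $\Lambda P=(\lambda T_0^T,V)\cdot P$. ∎

**Proof of Theorem 2.** The "if" direction is clear. Suppose $\Phi$ is affine and preserves feasibility. Then $\mathrm{FEAS}$, and hence $F$, is invariant under translation by the kernel of the linear part of $\Phi$. By Lemma 2 this kernel is zero, so Lemma 3 applies. ∎

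## 2 Polynomial families of nondegenerate systems

In this section all data are complex, and $n\ge6$. Let $S$ be the space of complex symmetric matrices of order $n$, with the bilinear form $Y\bullet X=\operatorname{tr}(YX)$. Orthogonal complements refer to bilinear forms. The group $GL_m\times GL_n$ acts on $\mathcal D_{\mathbb C}=(S\times\mathbb C)^m$ as in Definition 1.

**Definition 2.** A system $(A,b)\in\mathcal D_{\mathbb C}$ is *degenerate* if there are $y\neq0$ and $(X,x_0)\ne0$ with

$$A_i\bullet X=x_0b_i\quad(i=1,\dots,m),\qquad A(y)X=0. \tag{2.1}$$

A subspace $L\subseteq S$ is *degenerate* if $YX=0$ for some nonzero $Y\in L$ and nonzero $X\in L^\perp$.

Note that $L$ is degenerate if and only if $L^\perp$ is.

**Theorem 3.** *Let $n\ge6$ and $3\le m\le N-2$. Suppose the data of $P_t\in\mathcal D_{\mathbb C}$ are polynomials in $t$, and $P_t$ is nondegenerate for every $t\in\mathbb C$. Then $P_t=(T_t,V_t)\cdot P_0$, where $T_t$ and $V_t$ are polynomial in $t$ and invertible for every $t$.*

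The plan is to attach a variety of general type to each nondegenerate subspace. We show that this variety cannot vary in a family over $\mathbb C$, and that it determines the subspace to first order.

We rely on the following published results.

* **(R1)** (Viehweg and Zuo [18, Theorem 0.1].) Consider a surjective morphism from a complex projective manifold to $\mathbb P^1$, whose general fiber is connected and of general type. If it has at most two singular fibers, then it is birationally isotrivial. In particular, all but finitely many fibers are birational to each other.
* **(R2)** A projective manifold of general type has finitely many automorphisms [12], and it is not uniruled [5, Section IV.1].
* **(R3)** (Kawamata–Viehweg; see [8, Theorem 4.3.1].) If $\mathcal L$ is a nef and big line bundle on a projective manifold of dimension $d$, then $H^i(\mathcal L^{-1})=0$ for $i<d$.
* **(R4)** The symmetric matrices of corank at least $c$ form a normal variety of codimension $c(c+1)/2$; see [7] and [19, Section 6.3].
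* **(R5)** (Bott; see [19, Section 4.1].) Let $\mathcal K$ and $\mathcal Q$ be the tautological subbundle and quotient bundle on a Grassmannian of subspaces of $\mathbb C^n$. For nonincreasing integer sequences $\alpha,\beta$, with Schur functors $\mathbb S_\alpha,\mathbb S_\beta$, put $\gamma=(\alpha,\beta)+(n-1,\dots,1,0)$. If $\gamma$ has a repeated entry, then $\mathbb S_\alpha\mathcal Q\otimes\mathbb S_\beta\mathcal K$ has no cohomology. Otherwise it has cohomology in one degree only, the number of pairs $i<j$ with $\gamma_i<\gamma_j$. If this number is zero, then $H^0$ is the irreducible module with highest weight $(\alpha,\beta)$.

**Transversality.** For an $n\times n$ matrix $v$, write $v\cdot Y=vY+Yv^T$. These matrices form the tangent space at $Y$ to the matrices of the same rank, and their orthogonal complement is $\{X:YX=0\}$. So $L$ is nondegenerate exactly when

$$L+\{v\cdot Y: v\in\mathbb C^{n\times n}\}=S\qquad\text{for all nonzero }Y\in L. \tag{2.2}$$

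In that case $\mathbb P(L)$ meets the matrices of each rank transversally, and the map

$$\mu:GL_n\times\mathbb P(L)\to\mathbb P(S),\qquad (V,[Y])\mapsto[VYV^T],$$

is smooth. In particular, if $\dim L\ge2$, then a general line in $\mathbb P(L)$ meets $\{\det=0\}$ in $n$ distinct points. Such a pencil is congruent to the span of $I$ and a diagonal matrix with distinct entries.

**The variety of a subspace.** Let $3\le\ell\le(N+1)/2$, and put

$$c=\max\{1,\lfloor 2\ell/n\rfloor\},\qquad r=n-c,\qquad k=N-\ell .$$

We claim that

$$a:=n(c+1)-2\ell>0,\qquad e:=\ell-1-\frac{c(c+1)}2\ \ge\ \min\{c,2\}. \tag{2.3}$$

The first inequality is clear, and so is the second when $c=1$. Since $n\geq 6$, we have $2\ell/n\le (n+1)/2+1/n<n-2$, so $c\le n-3$. If $c\ge2$, then

$$2(e+1)\ \ge\ c(n-c-1)\ \ge\ 2(n-3)\ \ge\ 6,$$

which proves the claim.

Let $\mathrm{Gr}$ be the Grassmannian of $c$-dimensional subspaces of $\mathbb C^n$. We use the standard resolution of the matrices of rank at most $r$:

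$$\Pi=\{(K,[Y])\in \mathrm{Gr}\times\mathbb P(S):\ YK=0\}.$$

It is the bundle of lines in $\operatorname{Sym}^2\mathcal Q^*$ over $\mathrm{Gr}$, and its dimension is $d=k+e$. Let $q:\Pi\to\mathbb P(S)$ be the projection, and let $\mathcal O(1)$ be the pullback of the hyperplane bundle. The map $q$ is an isomorphism over the matrices of rank $r$, so $\mathcal O(1)$ is nef and big.

Put $\nu=r(r+1)/2$. Since $\omega_{\mathrm{Gr}}=(\det\mathcal Q)^{-n}$ and $\det\operatorname{Sym}^2\mathcal Q=(\det\mathcal Q)^{r+1}$, the canonical bundle of $\Pi$ is

$$\omega_\Pi=\mathcal O(-\nu)\otimes(\det\mathcal Q)^{1-c}. \tag{2.4}$$

For a subspace $L$ of dimension $\ell$, define

$$Z=\{[Y]\in\mathbb P(L):\operatorname{rank}Y\le r\},\qquad \widehat Z=q^{-1}(\mathbb P(L)).$$

**Lemma 4.** *Let $L$ be nondegenerate of dimension $\ell$, where $3\le\ell\le(N+1)/2$. Then the following hold.*

1. *$\widehat Z$ is a connected manifold of dimension $e$, cut out transversally by the $k$-dimensional space $L^\perp$ of sections of $\mathcal O(1)$. The variety $Z$ is normal, its general point has rank $r$, and $q:\widehat Z\to Z$ is birational.*
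2. *Restriction is an isomorphism $L^*\to H^0(Z,\mathcal O(1))$. In particular, $Z$ spans $\mathbb P(L)$.*
3. *The graded rings $\bigoplus_{j\ge0} H^0(\widehat Z,\omega_{\widehat Z}^{2j})$ and $\bigoplus_{j\ge0}H^0(Z,\mathcal O(aj))$ are isomorphic. In particular, $\widehat Z$ is of general type.*

**Proof.** The map $q$ is $GL_n$-equivariant, so by (2.2) it is transversal to $\mathbb P(L)$. Hence $\widehat Z$ is smooth of dimension $d-k=e$. It is nonempty, since $q(\Pi)$ has dimension $d>k$.

For a vector bundle $\mathcal E$ on $\Pi$, the Koszul resolution of $\widehat Z$ gives two implications:

* **(K1)** If $H^j(\mathcal E(-j))=0$ for $1\le j\le k$, then every section of $\mathcal E$ on $\widehat Z$ extends to $\Pi$.
* **(K2)** If $H^j(\mathcal E(-j))=0$ for $1\le j\le k-1$, then every section of $\mathcal E(1)$ that vanishes on $\widehat Z$ lies in $L^\perp\cdot H^0(\mathcal E)$.

We have $k<d$, and $H^1(\Pi,\mathcal O)=0$ because $\Pi$ is rational. So by (R3) we may apply (K1) to $\mathcal O$ and $\mathcal O(1)$, and (K2) to $\mathcal O$. Since $H^0(\Pi,\mathcal O(1))=S^*$, we find that $\widehat Z$ is connected and that $H^0(\widehat Z,\mathcal O(1))=L^*$.

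The product $GL_n\times Z$ is the preimage of a normal variety under the smooth map $\mu$, so $Z$ is normal of dimension $e$. Its points of rank less than $r$ have codimension at least $c+1\ge2$. Hence $q:\widehat Z\to Z$ is birational, and (1) and (2) follow.

The determinant of the form that $Y$ induces on $\mathbb C^n/K$ is a section of $\mathcal O(r)\otimes(\det\mathcal Q)^{-2}$. Let $E$ be its zero divisor on $\widehat Z$. By (2.4) and adjunction,

$$\omega_{\widehat Z}^2=\mathcal O(2k-rn)\otimes\mathcal O((c-1)E),\qquad 2k-rn=a .$$

The divisor $E$ is effective, and its image has codimension at least two in the normal variety $Z$. So it contributes no sections, and (3) follows. ∎

The next lemma shows that a first order deformation of $L$ which does not move $Z$ is a rotation.

**Lemma 5.** *Let $L$ be as in Lemma 4, and let $B:L\to S$ be linear. Suppose the quadratic form $B(Y)$ vanishes on $\ker Y$ for every $Y\in L$ of rank $r$. Then there is a matrix $v$ with $B(Y)=v\cdot Y$ for all $Y\in L$.*

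**Proof.** Let $\mathcal E$ be the pullback of $\operatorname{Sym}^2\mathcal K^*$ to $\Pi$. By (R5) we have $H^0(\mathcal E)=S$, and

$$H^0(\mathcal E(1))=H^0(\mathrm{Gr},\operatorname{Sym}^2\mathcal Q\otimes\operatorname{Sym}^2\mathcal K^*)$$

is irreducible with highest weight $(2,0,\dots,0,-2)$. Consider the equivariant map

$$\rho:\operatorname{End}(S)\to H^0(\mathcal E(1)),\qquad \rho(\phi)(K,Y)=\phi(Y)|_K .$$

By Pieri's rule, $\operatorname{End}(S)$ is the sum of that irreducible module and a module of dimension $n^2$. Since $\rho\ne0$, its kernel has dimension $n^2$. The maps $Y\mapsto v\cdot Y$ lie in the kernel, so they fill it.

Next we check the hypothesis of (K2). Let $1\le j\le k-1$. By Serre duality and (2.4), the group $H^j(\mathcal E(-j))$ is dual to

$$H^{d-j}\big(\Pi,\ \mathcal O(j-\nu)\otimes(\det\mathcal Q)^{1-c}\otimes\operatorname{Sym}^2\mathcal K\big).$$

The fibers of $\Pi\to \mathrm{Gr}$ are copies of $\mathbb P^{\nu-1}$. So this group is zero if $j<\nu$, and otherwise it equals

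$$H^{d-j}\big(\mathrm{Gr},\ \operatorname{Sym}^{j-\nu}(\operatorname{Sym}^2\mathcal Q)\otimes(\det\mathcal Q)^{1-c}\otimes\operatorname{Sym}^2\mathcal K\big).$$

The last bundle is a sum of bundles $\mathbb S_\alpha\mathcal Q\otimes\operatorname{Sym}^2\mathcal K$ with all $\alpha_i\ge1-c$. For such a summand, the sequence $\gamma$ in (R5) has the form

$$\gamma_1>\dots>\gamma_r\ge1,\qquad\text{followed by}\qquad c+1,\ c-2,\ c-3,\ \dots,\ 0 .$$

(When $c=1$ the second part is the single entry $2$.) If no entry is repeated, then the only increasing pairs consist of some $\gamma_i\in\{c-1,c\}$ and the entry $c+1$. As $\gamma_i\geq1$, there are at most $\min\{c,2\}$ such pairs. On the other hand, $d-j\ge e+1>\min\{c,2\}$ by (2.3). So the group vanishes.

Now extend $B$ to some $\phi\in\operatorname{End}(S)$. The section $\rho(\phi)$ vanishes on a dense subset of $\widehat Z$, hence on $\widehat Z$. By (K2), we have $\rho(\phi)=\rho(\phi')$ for some $\phi'\in L^\perp\otimes S$. Then $\phi'$ vanishes on $L$ and $\phi-\phi'\in\ker\rho$, as required. ∎

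**Lemma 6.** *Let $L$ be nondegenerate of dimension $\ell$, where $2\le\ell\le N-2$. If $v\cdot L\subseteq L$, then $v$ is a multiple of $I$.*

**Proof.** We also have $v^T\cdot L^\perp\subseteq L^\perp$, so we may assume $\ell\le N/2$.

We first show that $v$ acts on $L$ as a scalar. If $\ell\ge3$, the group $\{\exp(sv)\}$ acts on $\widehat Z$, and by (R2) it acts trivially. So all points of $Z$ are eigenvectors for the action of $v$ on $L$. Since $Z$ is irreducible and spans $\mathbb P(L)$, this action is scalar. If $\ell=2$, the group fixes the $n$ singular matrices on the line $\mathbb P(L)$, with the same conclusion.

Subtracting a multiple of $I$, we may assume $v\cdot L=0$. After a congruence, $L$ contains $I$ and a diagonal matrix with distinct entries. Then $v$ is skew-symmetric and commutes with that diagonal matrix, so $v=0$. ∎

We also need to pass from infinitesimal reformulations to polynomial ones. Let $G$ be a complex algebraic matrix group, with Lie algebra $\mathfrak g$, acting linearly on a vector space. Call a vector $x$ *free* if $\xi\cdot x\neq0$ for all nonzero $\xi\in\mathfrak g$. A free vector has a finite stabilizer.

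**Lemma 7.** *Let $x(t,u)$ be a vector that depends polynomially on $(t,u)\in\mathbb C\times\mathbb C^p$, where $p\ge0$. Suppose that*

1. *$x(t,u)$ is free outside an algebraic set of codimension at least two (so everywhere, if $p=0$);*
2. *$\partial x/\partial t\in\mathfrak g\cdot x$ on a nonempty open set in the usual topology.*

*Then $x(t,u)=g(t,u)\cdot x(0,u)$ for a polynomial map $g$ with values in $G$. If the group, the action and $x$ are defined over $\mathbb R$, then $g$ can be taken real.*

**Proof.** At free points, condition (2) is the vanishing of certain minors, which are polynomials in $(t,u)$. So it holds at all free points. There we have $\partial x/\partial t=\xi(t,u)\cdot x$ with a unique $\xi(t,u)\in\mathfrak g$, and $\xi$ is regular by Cramer's rule. By (1), $\xi$ extends to a polynomial map. In the real case $\xi$ is real, by uniqueness.

The linear differential equation $\partial g/\partial t=\xi g$, with $g(0,u)=1$, has an entire solution with values in $G$, which is real if $\xi$ is. Both $x(t,u)$ and $g(t,u)\cdot x(0,u)$ solve the same linear initial value problem, so they agree.

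The graph of $g$ lies in the algebraic set $\{(t,u,h):h\cdot x(0,u)=x(t,u)\}$, whose fibers over free points are finite. So the entries of $g$ are algebraic functions. An entire algebraic function is a polynomial. ∎

A *polynomial family* of subspaces $L_t$, $t\in\mathbb C$, is one spanned by vectors that are polynomial in $t$ and independent for every $t$. Since $\mathbb C[t]$ is a principal ideal domain, the orthogonal complements also form a polynomial family.

**Lemma 8.** *Let $L_t$ be a polynomial family of nondegenerate subspaces of dimension $\ell$, where $2\le\ell\le N-2$. Then $L_t=V_tL_0V_t^T$ for a polynomial matrix $V_t$ of determinant one.*

**Proof.** Passing to orthogonal complements, we may assume $\ell\le N/2$. Let $A_t:\mathbb C^\ell\to L_t$ be given by a polynomial basis, and let $G=GL_\ell\times SL_n$ act on such maps by change of basis and congruence. By Lemma 6, each $A_t$ is free. So by Lemma 7 it suffices to show that

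$$\dot A_t\in\mathfrak g\cdot A_t\qquad\text{for all $t$ in some disc.} \tag{2.5}$$

**Case 1:** $\ell=2$. The $n$ roots of $\det A_t(y)$ in $\mathbb P^1$ are distinct for every $t$. Since $\mathbb C$ is simply connected, they are holomorphic functions of $t$. Their cross ratios omit $0$, $1$ and $\infty$, so they are constant by Picard's theorem. Each pencil is diagonalizable, so its orbit is determined by its roots up to a Möbius transformation. Hence all $A_t$ lie in one orbit, and (2.5) holds.

**Case 2:** $\ell\ge3$. Let $Z_t$ and $\widehat Z_t$ be the varieties of $L_t$, and use $A_t$ to view $Z_t$ inside $\mathbb P^{\ell-1}$. By Lemma 4, the $\widehat Z_t$ form a smooth projective family over $\mathbb C$, with connected fibers of general type. Complete it to a projective manifold over $\mathbb P^1$. Only the fiber at infinity can be singular. By (R1), all but finitely many $\widehat Z_t$ are birational to each other.

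Birational manifolds have isomorphic canonical rings. By Lemma 4(3), the corresponding $Z_t$ are therefore isomorphic, by isomorphisms that match the bundles $\mathcal O(a)$. A line bundle on a normal projective variety has only finitely many $a$-th roots. So infinitely many of the pairs $(Z_t,\mathcal O(1))$ are isomorphic. By Lemma 4(2), these $Z_t$ are all projectively equivalent to one variety $Z^*\subseteq\mathbb P^{\ell-1}$.

Thus the algebraic set

$$\{(t,T)\in\mathbb C\times GL_\ell:\ \operatorname{rank}A_t(Ty)\le r\ \text{ for all }[y]\in Z^*\}$$

has infinite image in $\mathbb C$. Hence it has a holomorphic section $T(t)$ over some disc. Put $B_t=A_t\circ T(t)$. The locus where $B_t$ has rank at most $r$ contains $Z^*$. Both are irreducible of dimension $e$, so they are equal.

Fix $t$ in the disc, and let $B_t(y)$ have rank $r$. Then $[y]\in Z^*$, so $B_s(y)$ has rank $r$ for all $s$ near $t$. Hence the form $\dot B_t(y)$ vanishes on $\ker B_t(y)$. By Lemma 5 we have $\dot B_t=v\cdot B_t$ for some $v$. The scalar part of $v$ can be absorbed into the change of basis, so (2.5) follows. ∎

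For a system $(A,b)$ define

$$L=A(\mathbb C^m),\qquad L'=A(b^\perp). \tag{2.6}$$

Suppose the system is nondegenerate and $m\le N$. Then $b\ne0$, for otherwise $(X,x_0)=(0,1)$ satisfies (2.1). Taking $x_0=0$ in (2.1) shows that the $A_i$ are independent and that $L$ is nondegenerate. Finally, if $X\perp L'$, then $(A_i\bullet X)_i$ is a multiple of $b$, so $L'$ is nondegenerate too.

**Proof of Theorem 3.** Formula (2.6) gives polynomial families $L_t'\subset L_t$ of nondegenerate subspaces, of dimensions $m-1$ and $m$. We claim that one polynomial congruence of determinant one makes both families constant.

In proving the claim we may replace the pair by $L_t^\perp\subset L_t'^\perp$. So we may assume that the dimensions are $\ell-1$ and $\ell$, where $3\le\ell\le(N+1)/2$. By Lemma 8 we may also assume that $L_t=L$ is constant. Then $L'_t=\ker\beta_t$, where $\beta_t\in L^*$ is polynomial in $t$ and never zero. We show that $\beta_t$ is constant.

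Suppose not, and let $Z$ be the variety of $L$. Since $Z$ spans $\mathbb P(L)$, the polynomial $t\mapsto\beta_t(Y)$ is nonconstant for general $[Y]\in Z$, and so it has a root. Hence the hyperplane sections $Z_t'=Z\cap\mathbb P(L_t')$, which have dimension $e-1$, cover a dense subset of $Z$.

By Lemma 8 we have $L'_t=V_tL_0'V_t^T$ with $V_t$ polynomial. Congruences preserve rank, so

$$\mathbb C\times Z_0'\to Z,\qquad (t,[Y])\mapsto[V_tYV_t^T],$$

maps $\{t\}\times Z_0'$ onto $Z_t'$. This map is therefore dominant, and $Z$ is uniruled. That contradicts Lemma 4(3) and (R2), and the claim follows.

Now rotate $P_t$ so that both subspaces in (2.6) equal those of $P_0$. Then the matrices of $P_t$ arise from those of $P_0$ by invertible polynomial row operations. After undoing these, we have $A_t=A_0$ and $b_t^\perp=b_0^\perp$. So $b_t=\lambda(t)b_0$ for a polynomial $\lambda$ with no roots and with $\lambda(0)=1$. Hence $b_t=b_0$. ∎

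## 3 Polynomial automorphisms

We first explain why a condition on real systems controls complex ones. Let $\mathrm{DEG}\subseteq\mathcal D_{\mathbb C}$ be the set of degenerate systems.

**Lemma 9.** *$\mathrm{DEG}$ is the Zariski closure of $\mathrm{ILL}$ in $\mathcal D_{\mathbb C}$. In particular, $\mathrm{DEG}\ne\mathcal D_{\mathbb C}$.*

**Proof.** The set $\mathrm{DEG}$ is Zariski closed, since $y$ and $(X,x_0)$ in (2.1) range over projective spaces. Let $P\in\mathrm{ILL}$, and take $w=(X,x_0)$ and $y$ from Lemma 1. Then $w$ and $P^*y$ are orthogonal elements of $C$, so $A(y)X=0$. Hence $\mathrm{ILL}\subseteq\mathrm{DEG}$.

Conversely, let $P$ satisfy (2.1), scaled so that $x_0\in\{0,1\}$. The Zariski closure of $\mathrm{ILL}$ is invariant under real reformulations, hence under complex ones. So we may assume $y=e_1$ and $A_1=I_p\oplus0$ for some $p\geq0$. Then the first $p$ rows and columns of $X$ are zero. A further rotation, which fixes $A_1$, makes $X$ diagonal with entries $0$ and $1$. Now $w=(X,x_0)$ is a nonzero element of $C$.

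Consider the affine space of complex systems that have this $A_1$ and annihilate $w$. It contains $P$ and is defined by real equations. On it, $b_1$ is zero if $x_0=1$, and unconstrained if $x_0=0$. So its real points with $b_1\le0$ are Zariski dense in it, and by Lemma 1 they lie in $\mathrm{ILL}$.

The last statement holds because the boundary of a semialgebraic set has positive codimension. ∎

The next lemma lets us reach the degenerate systems as well.

**Lemma 10.** *Let $n\ge6$ and $3\le m\le N-2$. The systems in $\mathcal D_{\mathbb C}$ that are not free under $GL_m\times GL_n$ form an algebraic set of codimension at least two.*

**Proof.** The set is defined by the vanishing of minors. The systems with $b=0$ have codimension $m\geq 2$, and those with dependent $A_i$ have codimension $N-m+1\ge2$. Consider any other system, and suppose the Lie algebra element $(\tau,v)$ annihilates it:

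$$A(\tau^Ty)+v\cdot A(y)=0\ \text{ for all }y,\qquad \tau b=0 .$$

Then $\tau^Ty\in b^\perp$ for all $y$, so $v\cdot L\subseteq L'$ in the notation of (2.6). If $L$ or $L'$ is nondegenerate, then $v$ is scalar by Lemma 6. The inclusion then forces $v=0$, and so $\tau=0$. Thus if such a system is not free, both $L$ and $L'$ are degenerate.

For $\ell\in\{m-1,m\}$, consider the $\ell$-tuples of matrices that are dependent or span a degenerate subspace. They form a Zariski closed set, which is proper because nondegenerate systems exist. Let $h_\ell$ be a nonzero polynomial that vanishes on it.

Suppose no system on an irreducible hypersurface $\{f=0\}$ is free, where $f$ is irreducible. Then $f$ divides $h_m(A)$, so it does not involve $b$. Now take independent $A_1,\dots,A_m$ with $f(A)=0$, and take $b=e_i$. Since $L'$ is degenerate, $h_{m-1}$ vanishes at the tuple obtained by omitting $A_i$. Such $A$ are dense in $\{f=0\}$, so $f$ divides a nonzero polynomial that does not involve $A_i$. As $i$ is arbitrary, $f$ is constant, a contradiction. ∎

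**Proof of (2) ⇒ (3) in Theorem 1.** By Lemma 3 we have $\Phi(0)=0$. Composing with a fixed elementary reformulation, we may assume that the derivative of $\Phi$ at $0$ is the identity.

Since $\Phi$ is a homeomorphism that maps $F$ onto itself, it maps $\mathrm{ILL}$ onto itself. Both $\Phi$ and its inverse are polynomial, so $\Phi$ extends to an automorphism of $\mathcal D_{\mathbb C}$. By Lemma 9 the extension maps $\mathrm{DEG}$ onto itself.

We now use the classical rescaling

$$\Phi_t(P)=t^{-1}\Phi(tP).$$

This is polynomial in $(t,P)$, with $\Phi_0$ the identity and $\Phi_1=\Phi$. The set $\mathrm{DEG}$ is invariant under multiplication by nonzero scalars. So if $P$ is nondegenerate, then $\Phi_t(P)$ is nondegenerate for all $t\in\mathbb C$. By Theorem 3,

$$\frac{\partial}{\partial t}\Phi_t(P)\in\mathfrak g\cdot\Phi_t(P)\qquad(t\in\mathbb C,\ P\notin\mathrm{DEG}),$$

where $\mathfrak g$ is the Lie algebra of $GL_m\times GL_n$.

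The map $(t,P)\mapsto(t,\Phi_t(P))$ is a polynomial automorphism, whose inverse comes from rescaling $\Phi^{-1}$. By Lemma 10, then, $\Phi_t(P)$ is free outside a set of codimension at least two. Lemma 7 gives a real polynomial map $g$ with $\Phi_t(P)=g(t,P)\cdot P$ for all $t$ and $P$.

Put $(T(P),V(P))=g(1,P)$. The determinants of these matrices are polynomials with no complex zeros, so they are constant. ∎

## 4 Discussion

We first show that the inverse in Theorem 1 must be assumed polynomial.

**Remark 1.** For every $m$ and $n$ in the range of Theorem 1, there is a polynomial *bijection* of $\mathcal D$ that preserves feasibility, but does not map every system to one of its reformulations.

To construct it, let $f\neq0$ be a real homogeneous polynomial of degree $\delta$ that vanishes on $\mathrm{ILL}$; it exists by Lemma 9. For a linear map $\Lambda:\mathcal D\to\mathcal D$ of norm at most one, put

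$$h(P)=\frac{f(P)^2}{\|P\|^{2\delta}}\,\Lambda P,\qquad h(0)=0,\qquad \Phi(P)=\|P\|^{2\delta}\,(P+h(P)),$$

where the norm is Euclidean. Then $\Phi$ is polynomial. The map $h$ is homogeneous of degree one and smooth away from $0$. After scaling $f$, we may assume that its Lipschitz constant is at most $1/2$ for all such $\Lambda$.

Since $h$ vanishes on $\mathrm{ILL}$, we have $\|h(P)\|\le\frac12\operatorname{dist}(P,\mathrm{ILL})$. By Lemma 1, feasibility is locally constant off $\mathrm{ILL}$, so $\Phi$ preserves it. The map $P\mapsto P+h(P)$ is a homogeneous bijection, so it permutes the rays of $\mathcal D$. The map $\Phi$ induces the same permutation and is bijective on each ray, so it is a bijection.

Finally, fix $P$ with $f(P)\ne0$. As $\Lambda$ varies, $\Phi(P)$ fills a ball of dimension $m(N+1)$. The reformulations of $P$ form a set of dimension at most $m^2+n^2$. This is smaller, because $m(N+1-m)\ge3(N-2)>n^2$. So some $\Lambda$ gives the required map.

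Next, both directions in the definition of preserving feasibility are needed.

**Remark 2.** The invertible linear map $b_i\leftarrow b_i+\operatorname{tr}A_i$ sends feasible systems to feasible ones, since a solution $X$ yields the solution $X+I$. It is not a reformulation, because it turns the infeasible equation $I\bullet X=-1$ into a feasible one.

Theorem 3 really does need complex values of the parameter.

**Remark 3.** Let $P$ be real and nondegenerate, and let $Q$ be real, small, and not tangent to the orbit of $P$. Then $(1+t^2)P+tQ$ is nondegenerate for all real $t$, but it does not stay in one orbit. Theorem 3 says that this family must become degenerate at some nonreal $t$.

Finally, we comment on the sizes that Theorem 1 leaves out.

**Remark 4.** The assumption $n\ge6$ is used in (2.3). It provides a rank locus which is both of general type and of large enough dimension for Lemma 5. The bounds on $m$ ensure that both subspaces in (2.6) have dimension and codimension at least two. Lemma 6 fails without this: the span of $I$ is nondegenerate, and every skew-symmetric $v$ preserves it. We have not settled Theorem 1 for the remaining sizes. For those sizes, when $n\ge2$, Lemma 3 still determines the linear part of $\Phi$.

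## 5 Conclusion

Elementary reformulations were chosen in [10] because they are simple and suffice to certify infeasibility. We have shown that they are also forced. For $n\ge2$ they are the only affine transformations of the data that preserve feasibility. For $n\ge6$ and $3\le m\le N-2$, once their multipliers may depend on the data, they are the only polynomial automorphisms that do so.

Gaussian elimination also divides by pivots. It is therefore natural to ask whether a birational transformation that preserves feasibility almost everywhere must be an elementary reformulation with rational multipliers. Our proof does not cover this case, since the rescaled families may then have poles.
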